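# Nearest neighbor search with multiple filters at the cost of the harder subproblem

Claude

*Autonomous unpublished manuscript*

## Abstract

In MultiFilterANN, a query consists of a vector and a set of labels, and the task is to find an approximately nearest data point that carries all of those labels. The problem contains both approximate nearest neighbor search and subset queries. Known guarantees in high dimension nest a data structure for one subproblem inside a data structure for the other, and are polynomially worse than both. We show that this loss is avoidable in Euclidean space.

- For every constant number $k$ of query labels and every approximation factor $c>1$, we achieve every space-time tradeoff that lies both in the data-dependent hashing region for unfiltered search and in the standard region for $k$-set disjointness. For an input of size $N$ and near-linear space, the query exponent is $\max\{1-1/k,\ (2c^2-1)/c^4\}$.
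- For arbitrary filters, given by a black box that finds some feasible point, the same conclusion holds if the approximation factor is multiplied by $\sqrt2$. This factor is optimal for black-box reductions at every point of the tradeoff.

The first result bypasses this lower bound by moving the query at each node of a hashing tree, using a small certificate for the enclosing ball of the feasible points.

## 1 Introduction

Let $X\subset\mathbb R^d$ consist of $n$ points, each with a label set $S_x\subseteq[m]$, and let $N=\sum_x(1+|S_x|)$. A query is a vector $q$ with a label set $S_q$. A point $x$ is *feasible* if $S_q\subseteq S_x$, and we want a feasible point at most $c$ times as far from $q$ as the nearest one. This is the basic operation of systems that combine embedding search with keyword matching. Typically the label universe is large and each query uses a small number $k$ of labels.

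Two special cases have long been studied. Without labels, Andoni, Laarhoven, Razenshteyn and Waingarten (2017) obtain space $n^{1+a+o(1)}$ and query time $n^{b+o(1)}$, apart from terms involving $d$, whenever

$$c^2\sqrt b+(c^2-1)\sqrt a\ \ge\ \sqrt{2c^2-1}.\tag{1}$$

Without vectors, the problem is $k$-set disjointness. It can be solved in space $O(N^{1+a})$ and time $O(N^b)$ (Cohen & Porat, 2010; Goldstein et al., 2017) whenever

$$1+a\ \ge\ k(1-b).\tag{2}$$

The combined problem is less well understood. The paper *Graph-based algorithms for nearest neighbor search with multiple filters* (Anonymous) places hashing structures with query exponent $\rho$ inside a subset query structure with exponent $1-\delta$. The resulting exponent is $1-(1-\rho)\delta$. Nesting in the opposite order gives the same bound, since a query may visit $n^\rho$ buckets, each holding $n^{1-\rho}$ nearby but infeasible points. Either way, the two savings over a linear scan are multiplied. That paper asks whether MultiFilterANN can be solved about as efficiently as subset queries. We study two sharp forms of this question:

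- Can the combined problem be solved at the cost of the harder of its two parts?
- Can this be done generically, so that any data structure for a family of filters extends to filtered vector search with the same exponents?

**Our Contributions.** Our main theorem answers the first question for the tradeoffs above. Conditions (1) and (2) together suffice.

**Theorem 1.1. (Main guarantee)** *Fix an integer $k\ge1$ and reals $c>1$, $a\ge0$, $0\le b<1$ satisfying (1) and (2). For every labeled dataset there is a data structure with space $N^{1+a+o(1)}+\tilde O(nd)$, query time $N^{b+o(1)}+\tilde O(d)$ and polynomial preprocessing time. On any query with $|S_q|\le k$, it returns a $c$-approximate nearest feasible point with probability $1-O(N^{-2})$.*

There is no assumption on the number of labels, their selectivity, their correlation with the vectors, or the intrinsic dimension or aspect ratio of the data. In near-linear space, the query exponents compare as follows.

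| Setting | Nesting | Theorem 1.1 |
|---|---|---|
| $k=2,\ c=2$ | $23/32$ | $1/2$ |
| $k=3,\ c=2$ | $13/16$ | $2/3$ |
| $c=1+\varepsilon$ | $1-\Theta(\varepsilon^2/k)$ | $1-\Theta(\min\{\varepsilon^2,1/k\})$ |

For two labels and any $c\ge\sqrt{2+\sqrt2}\approx1.85$, the exponent is $1/2$. This is the classical exponent for merely testing whether the two labels occur together. The theorem also extends to returning several neighbors (Corollary 6.3).

We answer the second question with an exact threshold. Let $c_0(a,b)$ be the smallest $c>1$ satisfying (1).

- Any structure that finds a feasible point with exponents $(a,b)$ yields filtered nearest neighbor search with the same exponents and approximation $\sqrt2\,c_0(a,b)$ (Theorem 4.3). This covers queries with any number of labels, as well as other kinds of predicates.
- For every smaller approximation factor, every black-box reduction loses a polynomial factor (Theorem 5.2). As $c\to1$, the multiplication of savings is unavoidable for black-box reductions in near-linear space (Theorem 5.3).

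## 2 Preliminaries

Distances are Euclidean, and $B(o,R)$ is the closed ball with center $o$ and radius $R$. We use the real RAM with floors, logarithms and Gaussian sampling. Queries are independent of the randomness of the data structure, and space and time bounds are in expectation. The parameters $a,b,c,k$ are constants, $N$ is sufficiently large, and $\tilde O$ hides powers of $\log N$. The symbol $\Lambda$ denotes any factor of the form $\exp(O(\log^{7/8}N))=N^{o(1)}$.

In general, a *filter* is a predicate on data points, and the points that satisfy it are feasible.

**Definition 2.1 (Witness structure).** *A family of filters has an $(a,b)$-witness structure with multipliers $M_s,M_q\ge1$ if every nonempty $P\subseteq X$ can be stored in space $M_s|P|^{1+a}$ so that, given a filter, one can find a feasible point of $P$, or report that none exists, in time $M_q|P|^b$.*

We treat witness structures as deterministic. A randomized one that may overlook feasible points can be repeated $O(\log N)$ times, so that with high probability no call made by a query errs.

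Throughout, $a\ge0$, $0\le b<1$ and $(a,b)\ne(0,0)$. By monotonicity there is a unique $\alpha\in(0,1)$ with

$$\sqrt b+\alpha\sqrt a=\sqrt{1-\alpha^2}.\tag{3}$$

Dividing (1) by $c^2$ shows that it is equivalent to $1-1/c^2\ge\alpha$. Hence $c_0=c_0(a,b)=(1-\alpha)^{-1/2}$.

## 3 Related Work

Most work on filtered vector search is empirical (Gollapudi et al., 2023; Patel et al., 2024; Xu et al., 2026). Engels et al. (2024) give guarantees for one-dimensional range filters, whose feasible sets split into logarithmically many precomputed pieces. Subset queries without vectors are studied by Charikar et al. (2002), Chan (2019) and Andoni et al. (2025). Kalavas & Psarros (2026) build partition trees for approximate balls in high dimension, with a query time that depends on the number of points near the boundary of the ball.

The closest earlier result that we know is due to Lu & Tao (2023). They combine $k$ keywords with geometric queries in *constant* dimension, by placing tables of frequent keywords, in the style of Cohen & Porat (2010), at the nodes of a space partition. We use such tables too. In constant dimension, it is a familiar property of multilevel partition trees that the largest exponent dominates (Matoušek, 1993).

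Our tree is a variant of those of Andoni & Razenshteyn (2015) and Andoni et al. (2017). From them we take the alternation between removing dense clusters and hashing, and the argument behind Lemma A.1. Hashing with Gaussian caps also appears in Becker et al. (2016) and Christiani (2017). Our certificates are the enclosing-ball coresets of Bădoiu & Clarkson (2003) and Clarkson (2010). The reduction to a fixed radius adapts ideas of Har-Peled et al. (2012). Our use of hypercontractivity follows Motwani et al. (2007) and Andoni et al. (2017).

We do not claim that (1) or (2) is optimal for unrestricted data structures. Indeed, the conjectured tradeoff for *reporting* set intersections was recently beaten (arXiv:2612.48857). Theorem 4.3 applies to any improved witness structure.

## 4 Theoretical Analysis

Both upper bounds use one search tree. In this section, $N$ may be any upper bound on the number of points. Set

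$$\lambda=\lceil e^{(\ln N)^{1/4}}\rceil,\qquad \eta=\sqrt{2\ln\lambda},\qquad \theta=\frac1{2\eta^2},\qquad \gamma=\frac{\theta^2}8,\qquad c'=\frac c{(1+\gamma)^2}.$$

Thus $\eta=\Theta(\log^{1/8}N)$ and $\gamma=\Theta(\eta^{-4})$.

**Summary of data-dependent hashing.** A node holds points in a ball. It moves dense clusters into smaller balls and distributes the remaining points among random caps. Up to lower-order factors, a node with $s$ points has $\lambda^{1+a}$ caps of $s/\lambda$ points each, and a query enters $\lambda^b$ of them. Such a step preserves the sum of $|P|^{1+a}$ over stored sets $P$, and the sum of $|P|^b$ over visited sets. We can therefore afford an auxiliary structure with exponents $(a,b)$ at every node.

**Adapting the tree to filters.** The cost analysis holds whichever direction the query uses to select caps. We let the auxiliary structure choose that direction.

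A *region* is a triple $(P,o,R)$, where $R>0$ and $P\subseteq B(o,R)$ is a nonempty set of data points. Its *shell* consists of the points $x\in P$ with $\|x-o\|>(1-\gamma)R$. For these points write $\hat x=(x-o)/\|x-o\|$.

**Definition 4.1 (Guide).** *Given a vector $q$, a filter and a radius $r>0$, call a feasible point of $B(q,r)$ a target. A guide for a region $(P,o,R)$ is a deterministic data structure that responds to this input in one of two ways.*

- *It **stops**, and outputs at most one feasible point. If $P$ contains a target, it must output a point of $B(q,c'r)$.*
- *It **steers**, and outputs a unit vector $u$ such that $\langle\hat x,u\rangle\ge\alpha-\eta^{-2}$ for every target $x$ in the shell.*

**Theorem 4.2. (Guided search)** *Let $c>1$, and suppose the filters have an $(a,b)$-witness structure with multipliers $M_s,M_q$. Suppose also that, for every placement of the data points in dimension $O(\log^2N)$, every region has a guide with space $\Lambda M_s|P|^{1+a}$ and time $\Lambda M_q|P|^b$. Then there is a data structure with space $\Lambda M_sn^{1+a}+\tilde O(d)$ and query time $\Lambda M_qn^b+\tilde O(d)$ that returns a $c$-approximate nearest feasible point with probability $1-O(N^{-2})$. It never returns an infeasible point.*

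The simplest guide calls the witness structure if $B(o,R)\subseteq B(q,c'r)$, and otherwise steers toward $q$. It gives the following result. Both theorems are proved in Appendix A.

**Theorem 4.3. (Guarantee for arbitrary filters)** *Suppose a family of filters has an $(a,b)$-witness structure with multipliers $M_s,M_q$. Then filtered nearest neighbor search with approximation $\sqrt2\,c_0(a,b)$ can be solved with space $M_sn^{1+a+o(1)}+\tilde O(d)$, query time $M_qn^{b+o(1)}+\tilde O(d)$ and failure probability $O(n^{-2})$.*

**Lesson 1:** The tree can pay for a filter query at every node. What remains is to choose a good search direction.

## 5 Motivating the Main Algorithm by Studying Black-Box Failures

The factor $\sqrt2$ has a geometric source. Unfiltered search can stop once a *typical* point of a node is close to the query. With a filter, the feasible points may be concentrated on the far side of the ball. For a query on the boundary sphere, a typical point is at distance $\sqrt2R$, while the far side is at distance $2R$. No use of witness structures alone can overcome this.

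**Definition 5.1 (Black-box reduction).** *An $(a,b)$-reduction sees the vectors of $X$ and chooses a random family $\mathcal C$ of nonempty subsets of $X$, including all singletons. Its space is $\mathbb E\sum_{C\in\mathcal C}|C|^{1+a}$. Given $q$, it accesses the unknown feasible set $F$ by adaptively probing sets $C\in\mathcal C$. A probe costs $|C|^b$ and returns some point of $C\cap F$, if one exists. All other computation is free. For every $q$, every nonempty $F$ and every rule for answering probes, it must output a $c$-approximate nearest feasible point, returned by one of its probes, with probability at least $2/3$. Its query cost is the worst-case expected total cost of its probes.*

The structure of Theorem 4.3 is such a reduction. The family $\mathcal C$ may depend on the vectors in any way.

**Theorem 5.2. (The factor $\sqrt2$ is optimal)** *If $1<c<\sqrt2\,c_0(a,b)$, there is $\varepsilon>0$ such that the following holds for all large $d$. On $X=\{0,1\}^d$, with $n=2^d$, every $(a,b)$-reduction has space more than $n^{1+a+\varepsilon}$ or query cost more than $n^{b+\varepsilon}$.*

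**Theorem 5.3. (Black-box savings multiply)** *Fix $0<b<1$ and $0<\varepsilon\le1/10$. On some datasets of dimension $O(\log n)$, every $(0,b)$-reduction with approximation $1+\varepsilon$ and space $n^{1+o(1)}$ has query cost $\Omega(n^{1-O(\varepsilon^2)(1-b)})$.*

The proofs are in Appendix B. In both hard instances, distant feasible points hide a single nearby one.

**Lesson 2:** To remove the factor $\sqrt2$, the filter structure must reveal more than an arbitrary feasible point.

## 6 Our Main Algorithm

We now describe a guide for $k$ labels with $c=c_0$. Suppose each point has at most $\ell$ labels. For a region $(P,o,R)$, let $W=\ell|P|$, and call a label *heavy* if more than $W^b$ points of $P$ carry it. A query that contains any other label can be answered by a scan. By (2), there are only $O(W^{1+a})$ sets of at most $k$ heavy labels. We cannot store the feasible points of each such set, but we can store a short summary of them.

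**Lemma 6.1. (Certificates)** *For every finite nonempty $F\subseteq B(o,R)$, one can compute in polynomial time a distribution on $O(\gamma^{-2})$ points of $F$ whose mean $z$ and variance $V=\mathbb E\|y-z\|^2$ satisfy $V\le R^2$ and $F\subseteq B(z,R_F)$, where $R_F^2=V+\gamma R^2$.*

### 6.1 Searching the Tree: Moving the Query

If a point of the certificate is within $c'r$ of $q$, the guide can stop. Otherwise, averaging over the certificate gives $V+\|q-z\|^2>c'^2r^2$. Every target lies in the intersection $B(z,R_F)\cap B(q,r)$, and this inequality forces the intersection to be small.

**Lemma 6.2. (Moving the query)** *Let $\beta\in(0,1)$ and $D=\|q-z\|$, and suppose $r^2\le(1-\beta)(R_F^2+D^2)$. Put $\tau=\min\{1,\beta R_F/D\}$, with $\tau=1$ if $D=0$, and $q'=z+\tau(q-z)$. Then*

$$B(z,R_F)\cap B(q,r)\subseteq B\big(q',R_F\sqrt{1-\beta^2}\big).$$

Since $R_F$ is at most about $R$, every target in the shell has correlation at least about $\beta$ with the direction of $q'-o$. We can take $\beta=1-1/c'^2$, which is essentially $\alpha$.

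**Algorithm 1: Guide for a region $(P,o,R)$ on input $(q,S_q,r)$**

1. If some label of $S_q$ is not heavy, scan the points of $P$ that carry it. Output the nearest feasible one, if any, and stop.
2. Look up $S_q$. If no point of $P$ is feasible, stop. Otherwise retrieve the certificate of the feasible points of $P$.
3. If a point of the certificate lies in $B(q,c'r)$, output it and stop.
4. Compute $q'$ from Lemma 6.2 with $\beta=1-1/c'^2$. Steer with $u=(q'-o)/\|q'-o\|$, or with any unit vector if $q'=o$.

Appendix C verifies this guide and derives Theorem 1.1 and the following extension.

**Corollary 6.3. (Several neighbors)** *With the space and success probability of Theorem 1.1, a query may also specify $t\le n$. In time $t^{1-b}N^{b+o(1)}+\tilde O(td)$ it obtains $t$ distinct feasible points, or all of them if there are fewer. For each $i$, the $i$-th nearest returned point is at most $c$ times as far from $q$ as the $i$-th nearest feasible point.*

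## References

A. Andoni, S. Jiang, and O. Weinstein. A framework for building data structures from communication protocols. *STOC*, 2025.

A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*, 2017.

A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. *STOC*, 2015.

Anonymous. Graph-based algorithms for nearest neighbor search with multiple filters. Manuscript under double-blind review.

M. Bădoiu and K. Clarkson. Smaller core-sets for balls. *SODA*, 2003.

A. Becker, L. Ducas, N. Gama, and T. Laarhoven. New directions in nearest neighbor searching with applications to lattice sieving. *SODA*, 2016.

T. Chan. Orthogonal range searching in moderate dimensions: k-d trees and range trees strike back. *Discrete Comput. Geom.*, 2019.

M. Charikar, P. Indyk, and R. Panigrahy. New algorithms for subset query, partial match, orthogonal range searching, and related problems. *ICALP*, 2002.

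T. Christiani. A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. *SODA*, 2017.

K. Clarkson. Coresets, sparse greedy approximation, and the Frank-Wolfe algorithm. *ACM Trans. Algorithms*, 2010.

H. Cohen and E. Porat. Fast set intersection and two-patterns matching. *Theoret. Comput. Sci.*, 2010.

J. Engels, B. Landrum, S. Yu, L. Dhulipala, and J. Shun. Approximate nearest neighbor search with window filters. *ICML*, 2024.

I. Goldstein, T. Kopelowitz, M. Lewenstein, and E. Porat. Conditional lower bounds for space/time tradeoffs. *WADS*, 2017.

S. Gollapudi et al. Filtered-DiskANN: Graph algorithms for approximate nearest neighbor search with filters. *WWW*, 2023.

S. Har-Peled, P. Indyk, and R. Motwani. Approximate nearest neighbor: Towards removing the curse of dimensionality. *Theory of Computing*, 2012.

A. Kalavas and I. Psarros. Space-efficient approximate spherical range counting in high dimensions. arXiv:2603.12106, 2026.

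S. Lu and Y. Tao. Indexing for keyword search with structured constraints. *PODS*, 2023.

J. Matoušek. Range searching with efficient hierarchical cuttings. *Discrete Comput. Geom.*, 1993.

R. Motwani, A. Naor, and R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM J. Discrete Math.*, 2007.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

L. Patel, P. Kraft, C. Guestrin, and M. Zaharia. ACORN: Performant and predicate-agnostic search over vector embeddings and structured data. arXiv:2403.04871, 2024.

*Refuting the Strong SetIntersection Conjecture.* arXiv:2612.48857.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. Xu, G. Blelloch, L. Dhulipala, L. Gottesbüren, R. Jayaram, and J. Łącki. JAG: Joint attribute graphs for filtered nearest neighbor search. arXiv:2602.10258, 2026.

## A Omitted Details of Section 4

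We first apply a Johnson–Lindenstrauss map into dimension $d'=O(\gamma^{-2}\log N)=O(\log^2N)$. With probability $1-N^{-2}$, it multiplies every distance from $q$ to a data point by a factor in $[1,1+\gamma]$. Storing and applying the map accounts for the $\tilde O(d)$ terms. It now suffices to achieve approximation $(1+\gamma)c'$ in $\mathbb R^{d'}$. Sections A.1 and A.2 treat a fixed radius, scaled to $r=1$.

### A.1 The tree

Let $\sigma=\alpha+\sqrt{a(1-\alpha^2)}$ and $T=\lceil e^\eta\lambda^{1+a}\rceil$. By (3), $1-\alpha\sigma=\sqrt{b(1-\alpha^2)}$. The quantity $1+\sigma^2-2\alpha\sigma$ equals both $(1-\alpha^2)+(\sigma-\alpha)^2$ and $\sigma^2(1-\alpha^2)+(1-\alpha\sigma)^2$. Therefore

$$\frac{1+\sigma^2-2\alpha\sigma}{1-\alpha^2}=1+a=\sigma^2+b.\tag{4}$$

A node consists of a region $(P,o,R)$ and an integer height $h\ge0$ with $|P|\le\lambda^h$. The root holds $s\le N$ points in a ball of radius $d'$, and has height $K=\lceil\log_\lambda s\rceil$. A node with $h=0$ or $R\le\gamma$ is a leaf and stores a witness structure. Every other node stores a guide and creates the following children, using fresh randomness and omitting empty sets.

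1. The points outside the shell form a child with ball $B(o,(1-\gamma)R)$ and height $h$.
2. If the shell is nonempty, sample $\lambda^2$ pivots from it independently and uniformly. Assign each shell point $x$ to the first pivot $p$ with $\langle\hat x,\hat p\rangle\ge\theta$, if there is one. The points assigned to $p$ form a child with ball $B(o+\tfrac12\theta R\hat p,(1-\gamma)R)$ and height $h$.
3. Let $P'$ be the set of unassigned shell points. Draw independent standard Gaussian vectors $g_1,\dots,g_T$, and let $P_i=\{x\in P':\langle g_i,\hat x\rangle\ge\eta\}$. Split $P_i$ into $\lceil|P_i|/\lambda^{h-1}\rceil$ pieces of size at most $\lambda^{h-1}$. Each piece forms a child with ball $B(o,R)$ and height $h-1$.

The balls in step 2 contain their points. Indeed, $R/2\le\|x-o\|\le R$ gives

$$\|x-o-\tfrac12\theta R\hat p\|^2\le R^2\big(1-\tfrac12\theta^2+\tfrac14\theta^2\big)\le(1-\gamma)^2R^2.$$

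Call the children from steps 1 and 2 *shrinking*, and those from step 3 *hashing*. A path from the root has at most $K$ hashing steps and at most $L=\lceil\gamma^{-1}\ln(d'/\gamma)\rceil$ shrinking steps.

A query calls the witness structure at a leaf and the guide at an internal node. If the guide stops, the query does not descend from that node. If it steers with $u$, the query visits all shrinking children, and all pieces of each $P_i$ with $\langle g_i,u\rangle\ge\sigma\eta$. The answer is the nearest point output at any visited node. Conditioned on the region of a node, $u$ is independent of the pivots and Gaussian vectors drawn there.

### A.2 Analysis for a fixed radius

**Lemma A.1.** *For every fixed unit vector $u$, the expected number of $x\in P'$ with $\langle\hat x,u\rangle>1/\eta$ is at most $2|P|/\lambda$.*

*Proof.* Let $Y$ be the shell. Call $x\in Y$ popular if at least $\theta|Y|/\lambda$ points $y\in Y$ satisfy $\langle\hat x,\hat y\rangle\ge\theta$. A popular point is unassigned with probability at most $(1-\theta/\lambda)^{\lambda^2}\le1/\lambda$. Let $H$ be the set of unpopular points with $\langle\hat x,u\rangle>1/\eta$. Then

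$$2\theta|H|^2=\frac{|H|^2}{\eta^2}\le\Big\|\sum_{x\in H}\hat x\Big\|^2=\sum_{x,y\in H}\langle\hat x,\hat y\rangle\le|H|\Big(\theta|H|+\frac{\theta|Y|}\lambda\Big).$$

Hence $|H|\le|Y|/\lambda$. ∎

**Lemma A.2.** *Let $Z_1,Z_2$ be jointly Gaussian standard variables with correlation $\varphi$, and let $G(\varphi)=\Pr[Z_1\ge\eta,\ Z_2\ge\sigma\eta]$.*

*(i) If $\varphi\le1/\eta$, then $G(\varphi)\le e^{\sigma\eta}\lambda^{-1-\sigma^2}$.*

*(ii) If $\varphi\ge\alpha-\eta^{-2}$, then $G(\varphi)=\Omega(\eta^{-2}\lambda^{-1-a})$.*

*Proof.* (i) Put $w=1+\sigma^2$. The event implies $Z_1+\sigma Z_2\ge w\eta$, and this sum has variance at most $w+2\sigma/\eta$. The Gaussian tail bound gives

$$G(\varphi)\le\exp\Big(-\frac{w^2\eta^2}{2(w+2\sigma/\eta)}\Big)\le\exp(-w\eta^2/2+\sigma\eta).$$

(ii) By Slepian's inequality $G$ is nondecreasing, so take $\varphi=\alpha-\eta^{-2}$. By (4), the joint density on the square $[\eta,\eta+1/\eta]\times[\sigma\eta,\sigma\eta+1/\eta]$ is at least $\exp(-(1+a)\eta^2/2-O(1))$. Integrate over this square. ∎

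**Lemma A.3.** *The tree satisfies $\mathbb E\sum_v|P_v|^{1+a}\le\Lambda s^{1+a}$, where $P_v$ is the set at node $v$. Every query satisfies $\mathbb E\sum_{v\text{ visited}}|P_v|^b\le\Lambda s^b$.*

*Proof.* Condition on a node of height $h$. It has at most $\lambda^2+1$ shrinking children. Each point enters $P_i$ with probability at most $1/\lambda$. So the expected number of hashing children is at most $2T\le e^{O(\eta)}\lambda^{1+a}$.

Suppose the guide steers with $u$. The number of visited pieces of $P_i$ is at most

$$\mathbf 1[\langle g_i,u\rangle\ge\sigma\eta]\cdot\big(1+|P_i|/\lambda^{h-1}\big).$$

The indicator has expectation at most $\lambda^{-\sigma^2}$. Use this bound for the points counted in Lemma A.1, and Lemma A.2(i) for all other points of $P'$. The expected number of visited hashing children is then at most

$$T\lambda^{-\sigma^2}(1+2+e^{\sigma\eta})\le e^{O(\eta)}\lambda^b,$$

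by (4).

Now fix a sequence of step types with $j$ hashing steps. Iterating the conditional bounds, the expected number of nodes reached by this sequence is at most $(\lambda^2+1)^Le^{O(\eta K)}\lambda^{(1+a)j}$. The expected number of these that are visited is at most $(\lambda^2+1)^Le^{O(\eta K)}\lambda^{bj}$. Each holds at most $\lambda^{K-j}$ points, and $\lambda^K\le\lambda s$. There are at most $2^{K+L+1}$ sequences. The claim follows since $\eta K=O(\log^{7/8}N)$ and $L\log\lambda=O(\log^{3/4}N\log\log N)$. ∎

**Lemma A.4.** *Under the hypotheses of Theorem 4.2, any $s$ data points in $\mathbb R^{d'}$ and any radius $r$ admit a structure with space $\Lambda M_ss^{1+a}$ and query time $\Lambda M_qs^b$. If one of the points is a target, it returns a feasible point of $B(q,c'r)$ with probability $1-O(N^{-3})$.*

*Proof.* Scale to $r=1$. First consider one tree whose root contains a target $x$. Suppose that a visited node contains $x$.

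If the node is a leaf, its witness is within distance $1+2\gamma\le c'$ of $q$. If its guide stops, the query succeeds by definition. Otherwise, either $x$ lies in a shrinking child, which is visited, or $x\in P'$. In the latter case Lemma A.2(ii) shows that some visited hashing child contains $x$, except with probability $\exp(-\Omega(e^\eta/\eta^2))\le N^{-4}$. Follow the first visited child containing $x$ for at most $K+L$ steps. The total failure probability is at most $N^{-3}$.

For general point sets, take a randomly shifted grid of side $2\sqrt{d'}$. Each cell lies in a ball of radius $d'$, and we build a tree for each nonempty cell. A query searches the tree of its own cell. The grid separates $q$ from $x$ with probability at most $\|q-x\|_1/(2\sqrt{d'})\le1/2$. We use $\lceil3\log_2N\rceil$ independent grids.

Apart from guides and witness structures, the space and time overhead is $\Lambda$ per node. Lemma A.3 therefore gives the stated bounds. ∎

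### A.3 Proof of Theorem 4.2

It remains to handle all radii without dependence on the aspect ratio. Let $\pi(x)=N^4\langle g,x\rangle$ for a standard Gaussian vector $g$. With probability $1-O(N^{-2})$,

$$\|x-y\|\le|\pi(x)-\pi(y)|\le N^5\|x-y\|\qquad\text{for all }x,y\in X\cup\{q\}.\tag{5}$$

*Construction.* Sort $X$ by $\pi$, build a balanced binary tree on this order, and store a witness structure at each node. We can then find a feasible point in any interval of the order with $O(\log N)$ calls.

For each radius $r=(1+\gamma)^j$ with $j\in\mathbb Z$, cut the order at all gaps in $\pi$ larger than $2N^5r$ to obtain *coarse runs*. Cut it at all gaps larger than $\gamma r/N$ to obtain *fine runs*. Under (5), a fine run has diameter at most $\gamma r$.

For each coarse run $I$ containing more than one fine run, let $J$ be a fine run in $I$ with the most points. Store a record consisting of $j$, the endpoints of $I$ and $J$, and the structure of Lemma A.4 for $I\setminus J$ and $r$. Keep the records in a search tree, ordered by $j$ and then by the left endpoint of $I$.

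*Space.* Let $w=\lceil\log_{1+\gamma}(2N^6/\gamma)\rceil$. A coarse run at index $j$ lies inside a fine run at index $j+w$. If $x\in I\setminus J$ at index $j$, then $I$ is at least twice as large as the fine run of $x$. So the fine run of $x$ at least doubles between indices $j$ and $j+w$. This happens at most $\log_2N$ times in each residue class modulo $w$. Thus $\sum|I\setminus J|\le nw\log_2N$ over all records, and the total space is $\Lambda M_sn^{1+a}$. The relevant indices $j$ can be enumerated from the $n-1$ gaps, each of which accounts for $O(w)$ indices.

*Query.* Using binary search on intervals, find a feasible point $y$ minimizing $\Delta=|\pi(y)-\pi(q)|$. If there is none, report this. If $\Delta=0$, return $y$. Otherwise consider each of the $O(\gamma^{-1}\log N)$ radii $r=(1+\gamma)^j$ in $[\Delta/N^5,(1+\gamma)\Delta]$. If the coarse run of $y$ has a record, query its structure and also look for a feasible point in $J$. Return the nearest point found, including $y$. This takes time $\Lambda M_qn^b$.

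*Correctness.* Let $x^*$ be a nearest feasible point, at distance $r^*$. By (5), $r^*\le\|y-q\|\le\Delta\le N^5r^*$. This settles the case $\Delta=0$. Otherwise one of the radii considered satisfies $r^*\le r<(1+\gamma)r^*$. Since $|\pi(y)-\pi(x^*)|\le2N^5r$, the points $y$ and $x^*$ share a coarse run $I$.

- If $I$ is a single fine run, then $\|y-q\|\le(1+\gamma)r$.
- If $I$ has a record and $x^*\in J$, the witness found in $J$ satisfies the same bound.
- If $I$ has a record and $x^*\in I\setminus J$, Lemma A.4 gives a feasible point within $c'r$, except with probability $O(N^{-3})$.

In every case the answer is within $c'r\le(1+\gamma)c'r^*$ of $q$. ∎

### A.4 Proof of Theorem 4.3

Take $N=n$ and $c=\sqrt2c_0$, so that $2/c^2=1-\alpha$. For a region $(P,o,R)$, put $D=\|q-o\|$. If $D+R\le c'r$, the guide outputs a witness, if any, and stops. Otherwise it steers with $u=(q-o)/D$, or with any unit vector if $D=0$.

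In the second case, let $x$ be a target in the shell and put $R_x=\|x-o\|$. Then $D+R_x>(1-\gamma)c'r>r$, which in particular rules out $D=0$. With $\varphi=\langle\hat x,u\rangle\ge-1$, we have

$$r^2\ge(D-R_x)^2+2DR_x(1-\varphi)\ge\frac{1-\varphi}2(D+R_x)^2.$$

Hence $1-\varphi\le2/((1-\gamma)c')^2=1-\alpha+O(\gamma)$. Since $\gamma=o(\eta^{-2})$, this is a valid guide, and Theorem 4.2 applies. ∎

## B Omitted Proofs of Section 5

Both proofs draw a random pair $(q,x^*)$ and use the feasible set $F=Z(q)\cup\{x^*\}$, where $Z(q)$ consists of points far from $q$. With probability $1-o(1)$, the point $x^*$ lies outside $Z(q)$ and is the only correct answer. A probe of $C$ returns the first point of $C\cap Z(q)$ in a fixed order. If there is none, it returns $x^*$ when $x^*\in C$.

Abort the reduction if its space or query cost would exceed ten times the respective bound. By Markov's inequality, it still succeeds with probability more than $1/3$. Fix its random choices so that this holds over $(q,x^*)$.

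Let $\mathcal C(q)$ consist of the sets that are disjoint from $Z(q)$ and are probed when the feasible set is $Z(q)$ alone. The run on $F$ makes the same probes as that run, up to and including the first probe that returns a point outside $Z(q)$. Therefore

$$\Pr\Big[x^*\in\bigcup_{C\in\mathcal C(q)}C\Big]\ge\frac13-o(1).\tag{6}$$

### B.1 Proof of Theorem 5.2

Since $c^2(1-\alpha)/2<1$, we can choose $\beta\in(0,\alpha)$ and $\xi>0$ with

$$c^2\Big(\frac{1-\beta}2+\xi\Big)<1-\xi.$$

Draw $q$ uniformly from $\{0,1\}^d$. Obtain $x^*$ by flipping each coordinate of $q$ independently with probability $(1-\beta)/2$. Let $Z(q)$ be the set of points at Hamming distance at least $(1-\xi)d$ from $q$. Squared Euclidean distance equals Hamming distance, so $x^*$ is the only correct answer with probability $1-o(1)$.

Suppose the space is at most $n^{1+a+\varepsilon}$ and the query cost is at most $n^{b+\varepsilon}$. For $C\in\mathcal C$, define $Q_C=\{q:C\in\mathcal C(q)\}$, $\mu_C=|C|/n$ and $\nu_C=|Q_C|/n$. The two budgets give

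$$\sum_C\mu_C^{1+a}\le10n^\varepsilon,\qquad\sum_C\nu_C\mu_C^b\le10n^\varepsilon.\tag{7}$$

We show that $\sum_C\Pr[x^*\in C,\ q\in Q_C]=o(1)$, contradicting (6). Put $\delta=\xi^2/(4+2a)$, and call $C$ large if $\mu_C\ge n^{-\delta}$.

*Large sets.* The bitwise complement of each $q\in Q_C$ is at Hamming distance more than $\xi d$ from $C$. Let $\bar h$ be the mean Hamming distance of a uniform point from $C$. McDiarmid's inequality gives

$$\mu_C\le e^{-2\bar h^2/d},\qquad\nu_C\le e^{-2\max(\xi d-\bar h,0)^2/d}.$$

Thus $\mu_C\nu_C\le e^{-\xi^2d}\le n^{-\xi^2}$. By (7), there are at most $10n^{\varepsilon+\delta(1+a)}$ large sets, and each has $\nu_C\le n^{\delta-\xi^2}$. They contribute at most $10n^{\varepsilon-\xi^2/2}$.

*Small sets.* The two-function hypercontractivity theorem (O'Donnell, 2014) states that $\mathbb E[f(x^*)g(q)]\le\|f\|_{1+s_1}\|g\|_{1+s_2}$ whenever $s_1,s_2\ge0$ and $\beta\le\sqrt{s_1s_2}\le1$. For $\omega>0$, take $s_1=\beta^2\omega$ and $s_2=1/\omega$ to obtain

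$$\Pr[x^*\in C,\ q\in Q_C]\le\mu_C^{1/(1+\beta^2\omega)}\,\nu_C^{\omega/(1+\omega)}.$$

Define

$$\zeta=\frac1{1+\beta^2\omega}-\frac{1+a+b\omega}{1+\omega}.$$

Clearing denominators shows that $\zeta>0$ exactly when

$$a/\omega+\beta^2b\omega+b+\beta^2a<1-\beta^2.$$

The infimum of the left side over $\omega>0$ is $(\sqrt b+\beta\sqrt a)^2$. This is less than $1-\beta^2$, by (3) and $\beta<\alpha$. So we can fix $\omega$ with $\zeta>0$. By Hölder's inequality and (7), the small sets contribute at most

$$n^{-\delta\zeta}\sum_C\big(\mu_C^{1+a}\big)^{1/(1+\omega)}\big(\nu_C\mu_C^b\big)^{\omega/(1+\omega)}\le10n^{\varepsilon-\delta\zeta}.$$

Any positive $\varepsilon<\min\{\xi^2/2,\delta\zeta\}$ gives the contradiction. ∎

### B.2 Proof of Theorem 5.3

Let $X$ consist of $n$ unit vectors with pairwise distances at least $1$, in dimension $d=\Theta(\log n)$. Let $q=g/\|g\|$ for a standard Gaussian vector $g$, and let $x^*$ be an independent uniform point of $X$. Put $Z(q)=\{x\in X:\langle x,q\rangle<-4\varepsilon\}$.

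With probability $1-o(1)$, we have $\langle x^*,q\rangle\ge-\varepsilon$ and $\|g\|\le2\sqrt d$. Then $x^*$ is the only correct answer, because $(1+\varepsilon)^3<1+4\varepsilon$.

Sudakov's minoration (see Vershynin, 2018) gives $\mathbb E\max_{x\in C}\langle-g,x\rangle\ge\kappa\sqrt{\ln|C|}$ for an absolute constant $\kappa>0$. Put $s_0=\exp(256\varepsilon^2d/\kappa^2)=n^{O(\varepsilon^2)}$. For $|C|\ge s_0$, the expected maximum is at least $16\varepsilon\sqrt d$. If $C\cap Z(q)=\emptyset$ and $\|g\|\le2\sqrt d$, the maximum is at most $8\varepsilon\sqrt d$. The maximum is a $1$-Lipschitz function of $g$, so this has probability at most $e^{-32\varepsilon^2d}$.

The sets of size at least $s_0$ therefore contribute at most

$$o(1)+e^{-32\varepsilon^2d}\sum_C|C|/n=o(1)$$

to (6). If the query cost is $Q$, the smaller sets in $\mathcal C(q)$ contain at most $10Qs_0^{1-b}$ points in total. Since $x^*$ is uniform and independent of $q$, (6) gives $Q=\Omega(n/s_0^{1-b})$. ∎

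## C Missing Details of Section 6

**Proof of Lemma 6.1.** This is the standard Frank–Wolfe argument. Every distribution on $F$ has $V\le\mathbb E\|y-o\|^2\le R^2$. Start with a point mass. While some $x\in F$ has $\|x-z\|^2>V+\gamma R^2$, scale the current weights by $1-\tau$ and add weight $\tau=\gamma/8$ at $x$. Since $\|x-z\|\le2R$, the new variance is

$$(1-\tau)V+\tau(1-\tau)\|x-z\|^2\ge V+\tau\gamma R^2-4\tau^2R^2=V+\gamma^2R^2/16.$$

The process ends within $16/\gamma^2$ steps. ∎

**Proof of Lemma 6.2.** Let $x\in B(z,R_F)\cap B(q,r)$. If $D\le\beta R_F$, then $q'=q$ and

$$\|x-q'\|^2\le r^2\le(1-\beta)(1+\beta^2)R_F^2\le(1-\beta^2)R_F^2.$$

Otherwise $\tau D=\beta R_F$, and

$$\begin{aligned}\|x-q'\|^2&=(1-\tau)\|x-z\|^2+\tau\|x-q\|^2-\tau(1-\tau)D^2\\&\le R_F^2-\tau\beta(R_F^2+D^2)+\tau^2D^2\\&\le R_F^2-2\tau\beta R_FD+\tau^2D^2=(1-\beta^2)R_F^2.\qquad∎\end{aligned}$$

**Proof of Theorem 1.1.** It suffices to take $c=c_0$. Then $\beta=1-1/c'^2=\alpha-O(\gamma)$ lies in $(0,1)$. First suppose that every point has at most $\ell\ge1$ labels.

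*Cost of the guide.* We store the label sets of the points of $P$ and the inverted list of each label, with search dictionaries, in space $O(W)$. There are at most $W^{1-b}$ heavy labels. By (2), the number of sets of at most $k$ heavy labels, including the empty set, is at most

$$(1+W^{1-b})^k=O(W^{1+a}).$$

For each such set we store a certificate of its feasible points in $P$, or a mark that there are none. A certificate takes $\tilde O(1)$ words. Algorithm 1 thus uses space $\tilde O(W^{1+a})$ and time $\tilde O(W^b)$.

The same tables, with one feasible point in place of each certificate, form a witness structure. We may take $M_s=\tilde O(\ell^{1+a})$ and $M_q=\tilde O(\ell^b)$.

*Correctness of the guide.* Steps 1–3 meet the requirement for stopping. If step 4 is reached, averaging over the certificate gives

$$c'^2r^2<\mathbb E\|y-q\|^2=V+\|q-z\|^2\le R_F^2+\|q-z\|^2.$$

This is the hypothesis of Lemma 6.2. Let $x$ be a target in the shell, and put $R_x=\|x-o\|$. Since $R_F^2\le(1+\gamma)R^2$ and $R_x>(1-\gamma)R$,

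$$\|x-q'\|^2\le(1-\beta^2)\frac{1+\gamma}{(1-\gamma)^2}R_x^2=(1-\beta_1^2)R_x^2,$$

where the equality defines a positive number $\beta_1=\alpha-O(\gamma)$. In particular, $D'=\|q'-o\|$ is nonzero. The law of cosines gives

$$\langle\hat x,u\rangle=\frac{R_x^2+D'^2-\|x-q'\|^2}{2R_xD'}\ge\frac{\beta_1^2R_x^2+D'^2}{2R_xD'}\ge\beta_1\ge\alpha-\eta^{-2}.$$

So Algorithm 1 is a guide. Theorem 4.2 gives space $\Lambda(\ell n)^{1+a}+\tilde O(d)$ and time $\Lambda(\ell n)^b+\tilde O(d)$.

*Arbitrary label sets.* For each power of two $\ell$, form the class of points with $\ell/2<1+|S_x|\le\ell$. There are $O(\log N)$ nonempty classes, and a class with $n_\ell$ points has $\ell n_\ell\le2N$. Build the structure for each class, and store the original vectors. Query every class and return the nearest answer. This succeeds whenever the structure for the class of a nearest feasible point succeeds. All construction steps take expected polynomial time. ∎

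**Proof of Corollary 6.3.** The preceding proof applies to any subset of the data, with the parameters still defined from $N$. If the subset has input size $N'$, the costs are $\Lambda N'^{1+a}$ and $\Lambda N'^b$, apart from the terms involving $d$.

For each power of two $G\le8n$, draw $\lceil4\log_2N\rceil$ independent partitions of $X$, each assigning the points independently and uniformly to $G$ groups. Build the structure on every nonempty group. This multiplies the space bound by $O(\log^2N)$.

Given $t$, choose $G\in[4t,8t)$ and query all nonempty groups of its partitions. Return the $t$ nearest distinct points found. By concavity, one partition costs $\Lambda G^{1-b}N^b+\tilde O(Gd)$.

Fix $i\le t$ such that at least $i$ points are feasible, and let $r_i$ be the distance of the $i$-th nearest. Call a feasible point good if it is within $cr_i$ of $q$. Consider the partitions one at a time. Suppose that $i-j$ good points have been found so far, where $j>0$. Choose $j$ of the $i$ nearest feasible points that have not been found.

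In the next partition, each chosen point is separated from the other chosen points and from the good points already found with probability at least $3/4$. If it is, and the structure of its group succeeds, that group returns a new good point. Different groups return different points. Hence the shortfall $j$ is at least halved in expectation by each partition. After all partitions, it is positive with probability at most $N^{-3}$. A union bound over $i$ completes the proof. ∎
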